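# The value of a cycle in strategic hiding and exploration in networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game of Bloch, Dutta and Dziubiński, a hider builds a connected network on $n$ nodes and hides a treasure within distance $d$ of a source. A seeker who knows $d$, but not the network, looks for it by expanding search. We show that for $d\ge2$, $k\ge1$ and $n\ge50d$, allowing $k$ links beyond a tree raises the value of the game by $\Theta(\min\{kd,n\})$. For one cycle, the known bound $\frac9{16}n+C(d)$ therefore improves to $\frac n2+O(d)$, and the order of the error term is optimal. We also show that knowing $d$ is essential. Already with one cycle, the best guarantee of the form $\frac n2+\rho\cdot(\text{distance of the treasure})$ that holds for all distances at once has $\rho=\Theta(\sqrt n)$.

## 1 Introduction

An intruder who has broken into one machine of a computer network learns about the rest of it one machine at a time. The owner wants to delay the intruder, but must keep the data within easy reach of legitimate users. One option is to add redundant links. A cycle can be entered from two ends, so it attracts the intruder more often than the single route to the data does. We ask how much time such a link buys.

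Bloch, Dutta and Dziubiński (2025), henceforth BDD, model this situation as a game. When the hider can build only trees and hides within distance $d$, they show that the value is $(n+d-1)/2$. With one more link, they give a seeking strategy that takes at most $\frac9{16}n+C(d)$ expected steps. They ask whether this can be improved, and in particular whether $\frac n2+C(d)$ is possible.

### 1.1 Our contribution

We answer both questions affirmatively and find the limit of such improvements for every budget. For $d\ge2$, $k\ge1$ and $n\ge50d$, a budget of $n-1+k$ links adds $\Theta(\min\{kd,n\})$ to the value for trees (Theorem 1). Each extra link thus buys order $d$ steps, however large the network is, until the total gain is of order $n$.

For the lower bound we construct a random network in which each cycle gains about $(d-1)/6$ steps against every seeker, provided that $kd$ is small compared with $n$. For the upper bound we construct a seeking strategy that depends on $d$ only. It is a depth first search (DFS) that rewires each cycle it closes. We have not optimised the constants, and those in the two bounds are far apart.

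Our second lower bound shows that $d$ cannot be replaced by the actual distance of the treasure (Theorem 2). For $n\ge100$ and $2\le r\le n/2$, every strategy either loses order $n$ steps on some tree with the treasure at distance $r$, or loses order $r$ steps on some one-cycle network with the treasure next to the source.

### 1.2 Related literature

Expanding search is due to Alpern and Lidbetter (2013), whose seeker knows the network. Anderson (1981) and Gal and Anderson (1990) study unknown networks in the pathwise model, the latter through a randomized form of Tarry's traversal. For the present game we know of no published bounds beyond those of BDD. We follow them in bounding, node by node, the probability of being inspected before the treasure. Our hiding strategy grew out of their Example 1, in which DFS enters a cycle first with probability $2/3$.

Gladkov and Pak (2024) prove by an involution that a randomized DFS in a maze with two exits finds each with probability $1/2$. We need a symmetry of this kind that survives changes made to the graph during the search. Our walk is a non-backtracking relative of the loop contracting random walk of Ray and Sen (2024). The proof of its symmetry adapts the cycle popping of Wilson (1996) and the heaps of Viennot (1986).

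Two other papers ask related questions with different objectives. Petručeņa (2026) determines how the number of cycles affects the probability of surviving an exploration with fatal nodes. Bouchard, Labourel and Pelc (2025) study how knowing the distance affects treasure hunt in trees.

## 2 Preliminaries

**Graphs.** Networks are simple, undirected and connected. A network with $n$ nodes and $n-1+k$ links has *cycle rank* $k$. The auxiliary graphs in our proofs may be disconnected and may have loops and parallel links. A link consists of two *halves*, each *owned* by one of its ends. The degree of a node is the number of halves it owns, and a *leaf* has degree one. A *pendant tree* is a tree joined to the rest of a graph by a single link, its *root link*.

## 3 The model

There are $n$ nodes, one of which is the source $s$. The hider chooses a network $G$ with at most $b=n-1+k$ links and a node $h$ at distance at most $d$ from $s$. The seeker starts with $s$ inspected. In each step she inspects a new neighbour of an inspected node. She sees the links of inspected nodes, with the names of their ends, and nothing else.

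For a mixed seeking strategy $\sigma$, let $\tau(G,h,\sigma)$ be the expected number of steps up to and including the inspection of $h$. The value of the game is
$$v(n,k,d)=\min_\sigma\max_{G,h}\tau(G,h,\sigma).$$
This is the zero-sum game of BDD, Section 4.2, without the hiding places beyond distance $d$, which give the hider nothing. Their Theorem 1 gives $v(n,0,d)=(n+d-1)/2$ for $1\le d\le n-1$. For $d=1$ the value is $n/2$ under every budget, since the seeker can inspect the neighbours of $s$ in random order.

## 4 The analysis

### 4.1 Budget $b=n-1+k$

**Theorem 1.** *If $d\ge2$, $k\ge1$ and $n\ge50d$, then*
$$\min\Big\{\frac{k(d-1)}{12},\frac n{1200}\Big\}\;\le\; v(n,k,d)-\frac{n+d-1}2\;\le\;\min\Big\{52000\,(k+1)d,\ \frac n2\Big\}.$$

The theorem rests on one proposition for each player.

**Proposition 1.** *If $d\ge2$, $k\ge1$ and $k(d-1)\le n/50$, then*
$$v(n,k,d)\ge\frac{n+d-1}2+\frac{k(d-1)}6-\frac{4k^2(d-1)^2}n .$$

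**Proposition 2.** *For every $d\ge1$ there is a seeking strategy $\sigma_d$, not depending on $n$ or $k$, such that*
$$\tau(G,h,\sigma_d)\le \frac n2+52000\,(k+1)d$$
*whenever $G$ has $n$ nodes and cycle rank at most $k$, and $h$ is within distance $d$ of $s$.*

We define $\sigma_d$ in Section 4.2 and prove Proposition 2 in the Appendix.

*Proof of Proposition 1.* Let $\ell=d-1$ and $N=n-1-(k+1)\ell$. The hider links $s$ to $N$ nodes, called *ports*. He draws $k$ disjoint pairs of ports uniformly at random and joins each pair by an *arch*, a path with $\ell$ inner nodes. Independently, he draws a port $c$ uniformly from all $N$ ports, attaches to it a *stalk*, a path of $\ell$ further nodes, and hides at the end of the stalk. The nodes of the arches and the stalk are named uniformly at random. The network has $n-1+k$ links, and $h$ is at distance $d$.

Fix a pure seeking strategy. We may hand out the random names from a random list, in the order in which the nodes are first seen, and condition on that list. The names then reveal nothing about which path is the stalk.

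Until $c$ is inspected, the search runs as it would without the stalk, and that run is independent of $c$. So the expected number of ports inspected up to and including $c$ is $(N+1)/2$. Let $Y$ count the ports inspected after $c$ and before $h$. Let $Z_i$ count the inner nodes of arch $i$ inspected before $h$. The expected number of steps is
$$\frac{N+1}2+\ell+\mathbf E(Y)+\sum_{i=1}^k\mathbf E(Z_i).\tag{1}$$

Let $\mathcal E$ be the event that $c$ is not an end of an arch. It has probability $\lambda=1-2k/N$. Fix $i$, and condition on $\mathcal E$ and on the other arches. Call the $N'=N-2(k-1)$ ports not on the other arches *free*. The ends of arch $i$ together with $c$ form a uniformly random triple $\Theta$ of free ports, and $c$ is uniform in $\Theta$.

Consider the run in which all free ports are leaves, and let $p$ be the first port of $\Theta$ inspected in it. Next consider the run $R_p$ in which $p$ carries a stalk without a treasure and all other free ports are leaves. Let $p'$ be the second port of $\Theta$ inspected in $R_p$. Let $\Gamma$ be the number of free ports inspected in $R_p$ after $p$, up to and including $p'$. Call the seeker *prompt* if $R_p$ inspects the whole stalk before $p'$.

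These notions depend on $\Theta$, but not on which of its members is $c$. The true run agrees with $R_p$ until it inspects either $p'$ or the $\ell$-th node behind $p$. Hence:

- if the seeker is prompt and $c\ne p$, then $Z_i=\ell$;
- if she is not prompt and $c=p$, then $Y\ge\Gamma$.

If $p$ is the $j$-th free port inspected, then at most $N'-j-1$ triples give this $p$ and a prescribed value $g\ge1$ of $\Gamma$. Therefore
$$\Pr(\Gamma=g\mid\mathcal E)\le\binom{N'-1}2\Big/\binom{N'}3=\frac3{N'}.$$
Let $\theta_i$ be the probability, given $\mathcal E$, that the seeker is not prompt. By the last bound, this event contributes at least $\int_0^{\theta_i}(uN'/3)\,du=\theta_i^2N'/6$ to $\mathbf E(\Gamma\mid\mathcal E)$. With $\theta=\max_i\theta_i$ we obtain
$$\mathbf E(Y)+\sum_i\mathbf E(Z_i)\ge\lambda\Big(\frac{\theta^2N'}{18}+\frac23k\ell(1-\theta)\Big)\ge\lambda\Big(\frac23k\ell-\frac{2k^2\ell^2}{N'}\Big)\ge\frac23k\ell-\frac{10k^2\ell^2}{3N'}.$$
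The second inequality minimises over $\theta$. Finally, $N'\ge n-4k\ell\ge0.92n$, and $\frac{N+1}2+\ell+\frac23k\ell=\frac{n+\ell}2+\frac{k\ell}6$. Substituting in (1) proves the claim. ∎

*Proof of Theorem 1.* The upper bound follows from Proposition 2 and $v\le n-1$. If $k(d-1)\le n/50$, Proposition 1 gives a gain of at least $(\frac16-\frac4{50})k(d-1)\ge k(d-1)/12$. Otherwise the hider uses only $\lfloor n/(50(d-1))\rfloor\ge n/(100(d-1))$ extra links, and gains at least $n/1200$. ∎

### 4.2 The seeking strategy

**Example 1.** Let $h$ be a leaf adjacent to $s$. Let a cycle pass through $s$, and let a leaf $x$ hang from another node of the cycle. Randomized DFS inspects $x$ before $h$ with probability $2/3$. Suppose instead that the seeker, on closing the cycle, treats it as one node and chooses afresh among its unused links. The probability becomes $\frac23(\frac12+\frac14)=\frac12$. The nodes of the cycle itself still precede $h$ with probability $2/3$. △

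The example suggests contracting cycles, but long cycles need further care. Informally, the seeker cuts a long cycle if few nodes hang from it. If many nodes hang from it, she skips enough of them to pay for the cycle. In both cases she must be certain that she is not cutting off the treasure. The following notion provides that certainty.

A *corridor* is a set $W$ of nodes such that:

- $W$ contains neither $s$ nor $h$, and induces a tree;
- exactly two links join $W$ to the other nodes;
- the path in $W$ between these two links, called the *spine*, has $d$ nodes.

Passing through a corridor takes $d+1$ links, so **a shortest path from $s$ to $h$ avoids every corridor**. Put $B=1000d$, and call a corridor *small* if it has at most $B$ nodes. The seeker applies these notions only to sets that she has fully inspected without finding the treasure, so she need not know $h$.

**The walk.** The walk takes place on a graph in which some leaves are designated as *terminals*. It maintains a *stack*, which is a path starting at a terminal $p$. Initially the stack is the link of $p$. Let $y$ be the last node of the stack.

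1. If $y$ is a terminal, the walk *ends at* $y$.
2. If $y$ is a non-terminal leaf adjacent to $p$, the walk *returns* and stops.
3. If $y$ is any other leaf, the walk makes a *leaf move*. It deletes $y$ and its link, and replaces the preceding node by a new node that owns the remaining halves and keeps the same role. One exception is given below.
4. Otherwise $y$ *picks*, uniformly at random, one of its halves other than the one by which the stack arrives. If that link leads off the stack, it is appended. If it leads to a node of the stack, it closes a directed cycle $K$, and the walk makes a *cycle move*. It deletes the links of $K$ and replaces the nodes of $K$ by a tree of new nodes, which take over the remaining halves.

After a move, the stack is cut back to the link by which it entered the replaced nodes. It now ends at the new owner of that half.

**The tree in a cycle move.** Let $K$ have $r$ nodes. Starting at a uniformly random node of $K$, mark off $\lfloor r/3d\rfloor$ consecutive stretches of $3d$ nodes. Divide each stretch into three blocks of $d$ nodes. Merge its two outer blocks into one node, the *guard*, and its middle block into another, the *ward*. Merge the nodes outside all stretches, if any, into a *hub*; the hub is created in either case. For each stretch add a node, its *gate*, with new links to its guard, its ward and the hub.

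**Blocking.** The seeker attaches a terminal $s^*$ to $s$, runs the walk from $s^*$, and inspects each node of $G$ when the walk first enters it. Suppose that the walk picks a link $f$ of $G$ whose far end $u$ has been neither entered nor blocked. She then tosses a coin, and with probability $1/(2B)$ she first runs the following *test*.

Put $u_1=u$. In round $i=1,\dots,d$, she visits $u_i$ and considers its links other than the one by which it was reached. Behind each such link $g$ she starts a breadth first search of $G-g$. She advances these searches in turn, one node at a time. A search *closes* when it has exhausted a component that is a tree containing neither $s$ nor $h$. The round ends as soon as exactly one search has not closed, and the link of that search leads to $u_{i+1}$.

The test is abandoned if it cannot be completed within $2B$ visits. Let $W$ consist of $u_1,\dots,u_d$ and the nodes of the closed searches. If $W$ is a small corridor, $f$ is one of its two outside links, and the walk has entered no node of $W$, then she *blocks* $W$.

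A node visited by a test is inspected, but does not count as entered. The walk treats each link into a blocked node as ending at a leaf of its own. We call the network with this change the *pruned network*.

**The exception in a leaf move.** Call a node *plain* if it is a node of the pruned network that has been changed by leaf moves only. A gate is *sealed* if each outer block of its stretch consists of plain nodes and is the spine of a corridor of the pruned network. When a leaf move deletes the guard of a sealed gate, the gate is *split*: each of its remaining halves goes to a separate new leaf.

The seeker can apply this rule. If the gate is sealed, then by the time its guard is a leaf she has walked over both corridors completely.

This defines $\sigma_d$.

### 4.3 Budget $b=n$ with unknown distance

On trees, randomized DFS is optimal for all distances at once. A single cycle makes this impossible, even approximately.

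**Theorem 2.** *Let $n\ge100$ and $2\le r\le n/2$. For every seeking strategy $\sigma$, at least one of the following holds.*

1. *There is a tree $G$ on $n$ nodes, with $h$ at distance $r$, such that $\tau(G,h,\sigma)\ge\frac{n+r-1}2+\frac n{120}$.*
2. *There is a network $G$ with $n$ nodes and $n$ links, with $h$ adjacent to $s$, such that $\tau(G,h,\sigma)\ge\frac n2+\frac{r-1}{12}$.*

*Proof.* Let $\ell=r-1$, and link $s$ to $N=n-r\ge n/2$ ports. We compare two hiding strategies. In the first, a stalk of $\ell$ nodes is attached to a uniformly random port, and $h$ is its end. In the second, an arch with $\ell$ inner nodes joins a uniformly random pair of ports, and $h$ is an independent uniformly random port. Names are random and are handled as in Proposition 1.

Fix a pure seeking strategy. Number the ports in the order in which it inspects them when all are leaves. With the stalk at port $a$, let $F_a$ be the number of ports inspected after $a$ and before the end of the stalk. Put $\Delta=\frac1N\sum_aF_a$. The first hiding strategy yields
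$$\frac{N+1}2+\ell+\Delta=\frac{n+r-1}2+\Delta$$
expected steps.

Now let the arch join ports $a<a'$. The run agrees with the run for a stalk at $a$ until it inspects $a'$ or the $\ell$-th node behind $a$. So for $N-a-F_a$ choices of $a'$, all $\ell$ inner nodes are inspected before $N-a-F_a$ of the ports. The second hiding strategy therefore yields at least
$$\frac{N+1}2+\frac{\ell}{N\binom N2}\sum_{a=1}^N(N-a-F_a)^2\;\ge\;\frac n2+\ell\Big(\frac16-\frac1{3N}-\frac{4\Delta}{N-1}\Big)$$
expected steps. Here we used $(N-a-F_a)^2\ge(N-a)^2-2NF_a$.

Both bounds are affine in $\Delta$, so they extend to mixed strategies. If $\Delta\ge n/120$, the first alternative holds. Otherwise the last bracket exceeds $1/12$, and the second holds. ∎

**Corollary 1.** *Let $\rho_n$ be the least $\rho$ for which some strategy takes at most $\frac n2+\rho\cdot\operatorname{dist}_G(s,h)$ expected steps, for all networks $G$ with $n$ nodes and at most $n$ links, and all $h$. Then $\rho_n=\Theta(\sqrt n)$.*

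*Proof.* Let $r=\lceil\sqrt n\rceil$. For $n\ge100$, Theorem 2 gives $\rho_n\ge\min\{n/(120r),(r-1)/12\}$. Conversely, $\sigma_r$ takes $n/2+O(r)$ expected steps when $h$ is within distance $r$, and fewer than $n$ steps otherwise. ∎

## 5 Conclusions

For $d\ge2$ and $n\ge50d$, one cycle is worth order $d$ steps to the hider, and $k$ cycles are worth order $\min\{kd,n\}$. The seeker's guarantee depends on her knowing a bound on the hiding distance. Without one, a single cycle rules out every guarantee of the form $n/2+C(\operatorname{dist}_G(s,h))$ with $C$ independent of $n$.

We have not found an exact equilibrium. It would be interesting to determine the constant in front of $kd$, and the leading constant of the value when the budget is unlimited.

## Appendix: Upper bound on the number of steps

Fix $G$ and $h\ne s$ as in Proposition 2. Attach a second terminal $h^*$ to $h$, and let the process continue until the walk reaches $h^*$. This changes nothing before $h$ is inspected, so it suffices to bound the number of nodes inspected by then. Fix a shortest path from $s^*$ to $h^*$ and call its links and nodes *red*.

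The *core* is what remains after repeatedly deleting non-terminal leaves. The deleted nodes form *hanging trees*, each attached to a core node by its root link. A *branch node* is a core node whose degree in the core is at least three. The branch nodes and the terminals divide the core into *segments*, which are paths, possibly closed, whose interior nodes have core degree two.

The core has cycle rank at most $k$ and exactly two leaves. So it has at most $2k$ branch nodes and at most $3k+1$ segments. The links of a segment are either all red or all non-red.

**Lemma 1.** *The blocked nodes can be drawn in advance. More precisely, there is a random union $X$ of corridors with the following properties.*

1. *The walk is the walk on the fixed graph $H$ obtained by deleting $X$ and ending each link into $X$ at a new leaf.*
2. *Each small corridor that meets the core is selected for $X$ independently with probability $1/(2B)$. The rest of $X$ lies in hanging trees.*
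3. *Given $X$ and the walk, each picked core link causes at most one test visit in expectation, apart from tests that block a corridor. Each segment has at most two such blocking tests.*

*Proof.* A link of a hanging tree is picked only in the direction away from the core, and its test stays inside that tree. We may therefore toss the coins of each hanging tree in advance, from the root downwards.

Let $W$ be a corridor that meets the core. Its core nodes induce a forest and all have core degree at least two, while only two links leave $W$. Hence $W$ consists of $d$ consecutive interior nodes of a segment, together with their hanging trees. In particular, $W$ is determined by either of its outside links and the direction of entry.

If $W$ is small, a test at such a link finds it. In each round, the searches in the hanging trees close and the search along the core does not. The latter gets no more turns than the largest of these trees has nodes. So the test needs at most $2|W|$ visits.

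Give each such $W$ its own coin. Use it for the toss made when the walk is about to enter $W$ for the first time, at an unblocked node. The coin is used at most once: afterwards $W$ is either blocked or has been entered. Select $W$ if its coin calls for a test. Then the walk never enters a selected corridor, and it is stopped only at selected corridors. This proves the first two claims.

The other tosses at core links cannot block anything, so they are independent of $X$ and of the walk. Each causes at most $2B\cdot\frac1{2B}=1$ visit in expectation. Finally, the walk is stopped at most once from each end of a segment. ∎

In Lemmas 2–4 we condition on $X$. The red path lies in $H$. Whether a gate is sealed is always decided by reference to $H$, so it is fixed when the gate is created.

We will also run the walk from other terminals, in modifications of $H$. It always stops, because a cycle move lowers the cycle rank and a leaf move deletes a link without raising the rank. For distinct terminals $p,q$, let $M(p,q)$ be the probability that the walk from $p$ ends at $q$. Let $M(p,p)$ be the probability that it returns.

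**Lemma 2.** $M(p,q)=M(q,p)$.

*Proof.* Label each new node by the move that created it. Choose in advance, independently, the starting node of every directed cycle that could occur. It suffices to prove the claim for fixed choices. The result of a move then does not depend on how the walk arrived.

A move *consumes* the nodes that it deletes or replaces. In a leaf move, the replaced node is required to be a non-terminal of degree at least two. A *record* from $p$ to $q$ consists of:

- a set $R$ of moves that can be performed one after another;
- a simple path $\gamma$ from $p$ to $q$ in the resulting graph.

We require that each move of $R$ create a node that lies on $\gamma$ or is consumed by another move of $R$.

A record assigns *arrows* to nodes. A node consumed by a cycle move points along the directed cycle. The replaced node of a leaf move points to the leaf. Each node of $\gamma$ other than $q$ points along $\gamma$. No link carries two arrows. The *weight* of the record is the product of $1/(\deg y-1)$ over the non-terminal nodes $y$ that have arrows.

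In a run of the walk, each node picks at most once. A run from $p$ to $q$ gives a record, consisting of its moves and its final stack. The picks are exactly the arrows of the non-terminal nodes. So the record determines the run, and its weight is the probability of the run.

We show that every record arises in this way. Fix a valid order of $R$. Let $y$ have its arrow on a link $f$, and let $y'$ own the other half of $f$ at some time. Each owner of that half except the last is consumed while $f$ still exists. Therefore:

> (∗) If $y$ is consumed by a move $\varphi$, then $y'$ is consumed by $\varphi$ or by an earlier move. If $y$ lies on $\gamma$, then $y'$ is consumed or is the next node of $\gamma$.

Run the walk from $p$, letting each node pick its arrow. We check by induction that this is possible and that all moves made belong to $R$.

*The last node has degree at least two.* By (∗) it lies on $\gamma$ or is consumed, so it has an arrow. This arrow is not on the link by which the stack arrives, since that link carries the arrow of the preceding node. So the walk can follow it.

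*The arrows close a cycle.* Some node of the cycle is consumed, since otherwise (∗) would give a cycle in $\gamma$. Let $\varphi$ be the earliest move that consumes one of them. By (∗), $\varphi$ consumes the next one too, and hence all of them. So $\varphi$ is the move on this directed cycle.

*The last node is a non-terminal leaf.* It is not on $\gamma$, so it is consumed, necessarily by a leaf move that deletes its link. That link carries the arrow of the preceding node. So the preceding node is the one replaced by this move. In particular it is not $p$, and the walk makes exactly this move.

*The last node is a terminal.* Suppose that some node of the stack is consumed, and take the earliest move that consumes one. By (∗), this move consumes all later nodes of the stack, including the terminal, which is impossible. So the stack is $\gamma$. All nodes of $\gamma$ have been created, and hence every move of $R$ has been made.

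Thus $M(p,q)$ is the total weight of the records from $p$ to $q$. Reversing $\gamma$ preserves the weight, which proves the lemma. ∎

Call a graph *sound* if it has a path from $s^*$ to $h^*$ that avoids sealed gates and uses only red links and links created by cycle moves. The graph $H$ is sound. Soundness is unaffected by cutting a non-red link of $H$, or by replacing a pendant tree that has no red node by a terminal.

**Lemma 3.** *Moves preserve soundness. In a sound graph, the walks from $s^*$ and $h^*$ never return. If there is exactly one further terminal $x$, then*
$$M(s^*,x)=M(x,s^*)=M(x,h^*)=\tfrac12\big(1-M(x,x)\big).$$

*Proof.* Let $\gamma$ be a path as in the definition. A leaf move neither deletes nor splits a node of $\gamma$.

Consider a cycle move on $K$. A plain node on $\gamma$ is red, and corridors contain no red node. So $\gamma$ avoids the outer blocks of every stretch that receives a sealed gate. Along $K$, a middle block is adjacent only to its own outer blocks. Hence the two ends of any link of $K$ used by $\gamma$ are either merged, or joined in the new tree by a path avoiding sealed gates. This gives a route from $s^*$ to $h^*$ of the required kind.

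In a sound graph, the neighbour of $s^*$ or of $h^*$ is never a non-terminal leaf, so neither walk returns. With three terminals, this gives
$$M(s^*,h^*)+M(s^*,x)=1=M(h^*,s^*)+M(h^*,x).$$
By Lemma 2, $M(x,s^*)=M(x,h^*)$. These two probabilities sum to $1-M(x,x)$. ∎

Replacing a pendant tree by a terminal does not change the walk until its root link is picked. Lemma 3 therefore implies:

> (∗∗) The root link of a pendant tree of $H$ that has no red node is picked with probability at most $1/2$.

Now let $Q$ be a segment with interior nodes $z_1,\dots,z_L$, where $L>B$. Then $Q$ is not red. Call $z_i$ *deep* if $2d\le i\le L-2d$. Call $Q$ *cut* if it meets $X$.

For an uncut $Q$, choose a link $e$ of $Q$ and cut it into two links ending at new terminals $x_1,x_2$. Let $m=M(x_1,x_2)=M(x_2,x_1)$ in the resulting graph. A walk that enters $Q$ always passes along it to the end, so $m$ does not depend on the choice of $e$. The next lemma bounds both the loss and the saving on $Q$ in terms of $m$.

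**Lemma 4.** *For an uncut $Q$, the walk from $s^*$ on $H$ has the following properties.*

1. *The link $e$ is deleted by a cycle move with probability at most $2m$.*
2. *The link $e$ lies on the final stack with probability at most $2m$.*
3. *The root link of a tree hanging from a deep node of $Q$ is picked with probability at most $\frac12-\frac m{24}$.*

*Proof.* (1) Suppose that a cycle move deletes $e$. Take the moves that created the nodes of this cycle, the moves that created the nodes consumed by those, and so on. Together with the cycle opened at $e$, they form a record from $x_1$ to $x_2$ or from $x_2$ to $x_1$.

A given record can occur only if each of its non-terminal nodes with an arrow picks that arrow. Each node picks at most once, and uniformly, so this has probability at most the weight of the record. By the proof of Lemma 2, the weights sum to $2m$.

(2) Condition on the run up to the moment when $e$ is picked, and let $S$ be the stack before $e$ is added. In the current graph, detach $e$ from the node that picked it and attach it to a new terminal $x$. This graph is sound.

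The original walk continues as the walk from $x$, until the latter meets $S$ or stops. If it meets $S$, then $e$ is deleted by a cycle move. If it reaches $h^*$ without meeting $S$, then $e$ is on the final stack. It cannot reach $s^*$ without meeting $S$. By Lemma 3,
$$\Pr(e\text{ is on the final stack})\le M(x,h^*)=M(x,s^*)\le\Pr(e\text{ is deleted by a cycle move}).$$
Average over the conditioning and apply (1).

(3) Replace the tree, hanging from $z_i$, by a terminal $x$. By Lemma 3 it suffices to show that $M(x,x)\ge m/12$.

The walk from $x$ leaves $z_i$ along $Q$. With probability $m$ it comes back to $z_i$ from the other side. It then closes a cycle with $r\ge L\ge3d$ nodes, which contains $z_1,\dots,z_L$ as plain nodes. The starting node of this cycle is independent of the past. So $z_i$ falls in a middle block with probability $d\lfloor r/3d\rfloor/r\ge1/6$.

In that case the whole stretch lies in the interior of $Q$, because $z_i$ is deep. Its gate is therefore sealed. Apart from their links to the gate and the link to $x$, the guard and the ward carry only hanging trees.

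The walk proceeds from the ward to the gate, and there picks the guard with probability $1/2$. If it does, it deletes the guard's trees and then the guard, and the gate is split. The ward is now cut off from the hub, so the walk deletes the ward's remaining trees and returns. Hence $M(x,x)\ge m\cdot\frac16\cdot\frac12$. ∎

*Proof of Proposition 2.* We count a hanging tree at its full size in $G$ as soon as its root link is picked. This covers all tests made at its links. By (∗∗), the branch nodes and their hanging trees cost at most $2k$ plus half the size of those trees.

To each segment $Q$ we charge its interior nodes entered by the walk, the trees hanging from them, and the tests at its links. Let $Q$ have $L$ interior nodes, and let the trees hanging from them have $\mu$ nodes in total. We claim that
$$\mathbf E(\text{charge to }Q)\le\frac{L+\mu}2+17B.\tag{2}$$

If $L\le B$, each of the $L+1$ links causes at most one test visit in expectation. The expected charge is then at most $\mu/2+2L+1$, and (2) holds.

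Let $L>B$, and condition on $X$. A test visits a connected set of at most $2B$ nodes. So if at least $2B$ interior nodes of $Q$ lie ahead of the tested link, the test stays within the next $2B$ of them and their hanging trees.

*Case 1: $Q$ is cut.* From each end of $Q$, the part before the first node of $X$ forms a pendant tree of $H$, which we call a stub. When the root link of a stub is picked, count all its nodes and all the trees hanging from them in $G$. By (∗∗), this costs at most $(L+\mu)/2$ in expectation.

It also covers all tests except those at the last $2B$ links of each stub. By Lemma 1, these cost at most $4B$ in expectation, plus at most $4B$ for the two blocking tests. The expected charge is at most $(L+\mu)/2+8B$.

*Case 2: $Q$ is uncut.* Let $\mu^*$ be the number of nodes in the trees hanging from deep nodes. This number does not depend on $X$.

Suppose first that $\mu^*\ge200L$. If the walk enters $Q$, then in the end $e$ has been deleted by a leaf move, has been deleted by a cycle move, or lies on the final stack.

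In the first event, the root links of all trees hanging from the interior of $Q$ have been picked. So this event has probability at most $1/2$, by (∗∗). Beyond those trees, it costs $L$ for the interior nodes and at most $2B$ in expectation for the tests at the last $2B$ links.

The other two events have total probability at most $4m$, by Lemma 4. Beyond the trees, they cost at most $L+(L+1)$ in expectation. Using Lemma 4(3) for the trees, the expected charge is at most
$$\frac\mu2-\frac{m\mu^*}{24}+\frac L2+2B+4m(2L+1)\le\frac{L+\mu}2+2B+4.$$
Together with Case 1, this proves (2) when $\mu^*\ge200L$.

Suppose now that $\mu^*<200L$. Given that $Q$ is uncut, the expected charge is at most $\mu/2+2L+1$. We show that $Q$ is rarely uncut.

There are $L-5d+2\ge L/2$ windows of $d$ consecutive deep nodes. Each is the spine of a corridor, and the sizes of these corridors sum to at most $d(L+\mu^*)<201dL$. Fewer than $0.201L$ of them have more than $B=1000d$ nodes, so at least $L/4$ are small. By Lemma 1, $Q$ is uncut with probability at most $e^{-L/(8B)}$. Together with Case 1, the expected charge is at most
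$$\frac{L+\mu}2+8B+(2L+1)e^{-L/(8B)}\le\frac{L+\mu}2+17B.$$
This completes the proof of (2).

Summing over the at most $3k+1$ segments and adding the branch nodes with their trees, we obtain
$$\tau(G,h,\sigma_d)\le\frac n2+2k+17B(3k+1)\le\frac n2+52000\,(k+1)d.\qquad∎$$
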